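# Asymptotic Normality of Cross-validated Targeted Estimation with Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cross-validated estimators of a parameter that has exactly unbiased estimating functions. The main example is the cross-validated targeted maximum likelihood estimator (CV-TMLE) of an additive treatment effect in a randomized trial. Existing central limit theorems for V-fold and leave-one-out versions require the learner to converge, to be stable, or to have a special form. Without such a condition the limit need not be normal.

We prove that every bounded learner can be repaired at no first order cost. Take any finite library of learners, each cross-validated on $n$ observations by its own scheme. From $(1+o(1))n$ observations we construct an unbiased leave-one-out estimator whose variance exceeds the smallest variance in the library by at most $o(1/n)$, together with a standard error. The studentized estimator is asymptotically standard normal whenever the efficiency bound stays away from zero. These statements are uniform over learners, sample spaces and distributions, so they hold in any dimension. The construction is a super learner over subsample refits that is targeted at the actual variance of the estimator, including the covariance between folds.

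## 1 Introduction.

Covariate adjustment in randomized trials is often left to algorithms whose behavior cannot be analyzed, while the confidence interval is still computed from a normal approximation. One would like to know whether an analyst must give up precision to justify that approximation.

Zheng and van der Laan (2010) introduced the CV-TMLE to address this question. Sample splitting removes the entropy conditions on the learner, as it does in Klaassen (1987) and Chernozhukov et al. (2018). When the treatment mechanism is known, their theorem retains one condition besides boundedness: the fitted regression must converge to a fixed function. On that basis they suggested that super learning carries no asymptotic price.

The remaining condition is substantial. It typically fails when the number of fitted coefficients is proportional to $n$, and it can fail when a selector alternates between nearly tied candidates. The folds may then be dependent in the limit, and the usual interval can have arbitrarily poor coverage (section 4.1).

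Later work has responded in three ways.

- One can restrict the learner by a stability condition (Wager et al., 2016; Austern and Zhou, 2020; Bayle et al., 2020). The closest general result is that of Fava (2026), whose central limit theorem allows correlated folds under mean-square stability and a locality condition.
- One can analyze particular learners. Lei and Ding (2021) treat linear adjustment in growing dimension. He and Yan (2026) derive and calibrate non-normal limits for least squares and ridge regression. The preprint arXiv:2612.41595 corrects cross-validation intervals in the proportional regime under distributional assumptions.
- One can train only on earlier observations and use a martingale limit theorem (Luedtke and van der Laan, 2016). This permits any learner, but the average fit sees only half of the sample.

Mean squared error bounds for arbitrary learners are also available (Mou et al., 2022), but they do not provide a limit distribution.

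We show that it is not necessary either to restrict the learner or to lose precision. Given arbitrary cross-validated estimators $T_n^1,\ldots,T_n^K$ with bounded unbiased estimating functions, we construct $\hat\psi$ and $\hat\sigma$ from $(1+o(1))n$ observations such that

$$
\frac{\sqrt n(\hat\psi-\psi_0)}{\hat\sigma}\Rightarrow N(0,1),\qquad
\max\{n\operatorname{Var}\hat\psi,\ E\hat\sigma^2\}\le \min_k n\operatorname{Var}T_n^k+o(1).
$$

The first statement requires an efficiency bound that stays away from zero. The benchmark on the right is the true variance of $T_n^k$, whether or not $T_n^k$ has a limit distribution.

Section 2 defines the estimator. Section 3 proves the general theorem and discusses its conditions. Section 4 applies it to the additive causal effect in a randomized trial, and section 5 lists open questions. The lemmas are proved in the Appendix.

## 2 The cross-validated estimator and its stabilized version.

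Let $O_1,O_2,\ldots$ be i.i.d. with distribution $P_0$ on a standard Borel space, and write $P_0f=\int f\,dP_0$. A *learner* is a jointly measurable rule that maps a sample $\eta$ to a function $f(\cdot;\eta)$ of $O$, called its fit. Our only assumption on the learners is the following.

**A1:** Every fit $f$ satisfies $|f|\le1$ and $P_0f=\psi_0$.

Any other fixed bound reduces to this one by scaling. A *cross-validated estimator* is a statistic

$$
T_n=\frac1n\sum_{i=1}^n f_i(O_i;O_{-i}),
$$

where $O_{-i}$ is the ordered sample without $O_i$ and each $f_i$ satisfies A1. This includes V-fold, repeated V-fold, leave-one-out and sequential schemes.

Averaging $T_n$ over permutations of the data, and over any random seeds, cannot increase its variance. We may therefore assume that all $f_i$ equal one learner $f$ that ignores the order of its training sample. We are given a library of $K$ such estimators $T_n^k$, with learners $f^k$, and we put

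$$
\mathcal V_n=\min_{k\le K} n\operatorname{Var}T_n^k .
$$

Let $f_0$ be a fixed fit, obtained for example from an artificial sample. We extend $f^k$ to samples larger than $n-1$ by averaging over all subsamples of size $n-1$. On smaller samples we set $f^k=f_0$.

From now on a sample $\eta$ is an unordered collection of $|\eta|$ points, with ties counted separately. We write $\eta+o$ and $\eta-x$ for adding and deleting a point. The *bagged* learner $\mathcal B_\theta h$ is the average of $h(\cdot;\zeta)$ over the subsample $\zeta$ obtained by deleting each point of $\eta$ independently with probability $\theta$.

### 2.1 Iterative targeting of the variance

The tuning constants are $\varepsilon\in(0,1/4)$ and positive integers $M_0,\ldots,M_{J-1}$. Put

$$
J=\lceil\varepsilon^{-4}\rceil,\quad \kappa=\varepsilon^3,\quad \theta_j=\varepsilon^{3^j},\quad
\lambda_0=(1+2\varepsilon)n,\quad \lambda_{j+1}=\frac{\lambda_j}{1-\theta_{j+1}} .
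$$

Then $\lambda_J\le(1+3\varepsilon)n$. Set aside disjoint auxiliary samples $\mathcal E_0,\ldots,\mathcal E_J$, each of size $m=\lfloor\sqrt n\rfloor$.

We define learners $h_0,\ldots,h_J$ recursively, starting from $h_0=f_0$. The leave-one-out sum of $h_j$ and its jackknife pseudo-value are

$$
G_j(\eta)=\sum_{x\in\eta}h_j(x;\eta-x),\qquad q_j(o;\eta)=G_j(\eta+o)-G_j(\eta).
$$

At step $j$, let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the empirical inner product and norm on $\mathcal E_j$.

Given $\eta$, let $\mu$ be the distribution of $\omega=(k,\zeta)$. Here $k$ is uniform on $\{1,\ldots,K\}$ and, independently, $\zeta$ is obtained by deleting the points of $\eta$ independently with probability $\varepsilon$. Write $f_\omega=f^k(\cdot;\zeta)$ for the corresponding refit. Its loss $\ell(\omega)$ is $\langle q_j(\cdot;\eta),f_\omega\rangle_m$ truncated to $[-L,L]$, where $L=\theta_j^{-3}$.

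Let $\pi_\beta$ be the probability distribution on refits that minimizes

$$
E_\pi\ell+\frac\varepsilon2\|E_\pi f_\omega\|_m^2+\frac1\beta \mathrm{KL}(\pi\,\|\,\mu). \tag{1}
$$

Let $v_j(\cdot;\eta)$ be the average of $E_{\pi_\beta}f_\omega$ over $\beta\in\{2^{M_j+1},\ldots,2^{2M_j}\}$. The update is

$$
h_{j+1}=\mathcal B_{\theta_{j+1}}\{(1-\kappa)h_j+\kappa v_j\}. \tag{2}
$$

Every fit of $h_j$ is a convex combination of fits from the library, so it satisfies A1.

Finally, draw $N\sim\mathrm{Poisson}(\lambda_J)$ independently of the data. If $|N-\lambda_J|\le\lambda_J^{3/4}$, let $\eta$ consist of $N$ observations outside the auxiliary samples, and set

$$
\hat\psi=\frac1N\sum_{x\in\eta}h_J(x;\eta-x),\qquad \hat\sigma^2=\frac n{\lambda_J}\max(\hat\Gamma,0), \tag{3}
$$

where $\hat\Gamma$ is the empirical covariance of $q_J(\cdot;\eta)$ and $h_J(\cdot;\eta)$ on $\mathcal E_J$. Otherwise let $\hat\psi$ be the mean of $f_0$ over $n$ observations and let $\hat\sigma=1$.

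The construction has two purposes. First, the pseudo-value is the derivative of the variance with respect to the learner, up to constants. Hence (2) is a conditional gradient step (Frank and Wolfe, 1956) for the true variance. Second, reweighting the refits can undo a perturbation of order $n^{-1/2}$ of the training distribution at bounded cost in relative entropy. For large $\beta$ that cost is negligible, so the solution of (1) hardly responds to such perturbations. This is what produces a normal limit.

## 3 Asymptotics for the stabilized cross-validated estimator.

In this section $\eta$ is a Poisson sample of intensity $\lambda$, meaning a $\mathrm{Poisson}(\lambda)$ number of draws from $P_0$. Functionals of $\eta$ may depend on the auxiliary samples, which are independent of $\eta$ and are integrated out by $E$. Unmarked norms and inner products of functions are those of $L_2(P_0)$ or $L_2(P_0^p)$.

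**Definition 1.** *For a functional $F$, let $\partial_oF(\eta)=\sqrt\lambda\{F(\eta+o)-F(\eta)\}$. A learner $u$ is centered if $|u|\le2$ and $P_0u(\cdot;\eta)=0$ for all $\eta$. It is $\theta$-bagged if $u=\mathcal B_\theta u'$ for a centered $u'$. Define*

$$
\delta(u)=\lambda^{-1/2}\sum_{x\in\eta}u(x;\eta-x),
$$

$$
\mathrm{Sens}(u)=E\sup_{|c_x|\le1}\Big\|\lambda^{-1/2}\sum_{x\in\eta}c_x\{u(\cdot;\eta)-u(\cdot;\eta-x)\}\Big\|,\qquad
\mathrm{Curv}(u)=E\|\partial^2\delta(u)\|_\square ,
$$

*where $\|X\|_\square=\sup_{|\varphi|,|\varphi'|\le1}\iint\varphi(o)X(o,o')\varphi'(o')\,dP_0(o)\,dP_0(o')$.*

The Fock coordinates of $F$ are $F_k=(k!)^{-1/2}E_\eta\,\partial^kF$ for $k\ge0$, where $E_\eta$ integrates over $\eta$ only. Their norms and inner products include the expectation over the auxiliary samples. For a learner $u$, the coordinate $u_k$ has one further argument, the point at which the fit is evaluated. The first lemma collects standard facts.

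**Lemma 1.** *Let $F,F'$ be bounded by a multiple of $1+|\eta|$, and let $u$ be bounded with $P_0u(\cdot;\eta)=0$ for all $\eta$.*

*(a) We have*

$$
E[F\delta(u)]=E\langle\partial F,u\rangle,\qquad \partial_o\delta(u)=u(o)+\delta(\partial_ou), \tag{4}
$$

$$
E\delta(u)^2=E\|u\|^2+E\iint\partial_ou(o')\,\partial_{o'}u(o)\,dP_0(o)\,dP_0(o'). \tag{5}
$$

*(b) We have $E[FF']=\sum_k\langle F_k,F'_k\rangle$ and $E\|\partial^pF\|^2\le\sum_kk^p\|F_k\|^2$. Also $\delta(u)_0=0$, and $\delta(u)_k$ is $\sqrt k$ times the symmetrization of $u_{k-1}$.*

*(c) Evaluate $u$ at intensity $\lambda$ and $\mathcal B_\theta u$ at intensity $\lambda/(1-\theta)$. Then*

$$
\delta(\mathcal B_\theta u)_k=(1-\theta)^{(k-1)/2}\delta(u)_k,\qquad \mathrm{Sens}(\mathcal B_\theta u)\le \mathrm{Sens}(u). \tag{6}
$$

*(d) If $u$ is $\theta$-bagged, then for each integer $p\ge0$*

$$
\sum_kk^p\|u_k\|^2\le C_p\theta^{-p},\qquad \sum_kk^p\|\delta(u)_k\|^2\le C_p\theta^{-p-1}. \tag{7}
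$$

The next two lemmas concern sequences along which the sample space, $P_0$, $\lambda$ and $u$ may all vary, with $\theta$ fixed. Their conclusions are therefore uniform in all of these.

**Lemma 2.** *If $u$ is $\theta$-bagged, $\lambda\to\infty$ and $\mathrm{Sens}(u)\to0$, then $\mathrm{Curv}(u)\to0$.*

Let $d_{BL}$ denote the bounded Lipschitz distance between the distributions of two random vectors. Let $Z$ be standard normal and independent of everything else.

**Lemma 3.** *Under the conditions of lemma 2, put $S=\delta(u)$ and $\Gamma=\langle\partial S,u\rangle$. Then*

$$
d_{BL}\big((S,\Gamma_+^{1/2}),(\Gamma_+^{1/2}Z,\Gamma_+^{1/2})\big)\to0,\qquad E(-\Gamma)_+\to0 .
$$

*If $s$ is a nonrandom function with $|s|\le2$, $P_0s=0$ and $\langle s,u(\cdot;\eta)-s\rangle=0$ for all $\eta$, then also $E(\|s\|^2-\Gamma)_+\to0$.*

The descent argument needs a variance bound whose leading terms, unlike (7), do not grow as $\theta\to0$.

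**Lemma 4.** *Let $w$ be centered. Suppose that $\|w(\cdot;\eta)-w(\cdot;\eta-x)\|\le a_x+b_x$ for nonnegative functions $a_x,b_x$ of $(x,\eta)$ with*

$$
E\sum_{x\in\eta}a_x^2\le\alpha,\qquad E\,\lambda^{-1/2}\sum_{x\in\eta}b_x\le\gamma .
$$

*Then, at intensity $\lambda/(1-\theta)$, we have $E\delta(\mathcal B_\theta w)^2\le6+2\alpha+16\sqrt\gamma/\theta$.*

The last lemma is the main step. Put $u^j=h_j-\psi_0$ and $w^j=v_j-\psi_0$, both evaluated at intensity $\lambda_j$. Note that $u^j$ is $\theta_j$-bagged, including when $j=0$.

**Lemma 5.** *Let $M=M_j$ and $\tau=\mathrm{Curv}(u^j)^{1/2}+m^{-1/4}$. There are an absolute constant $C$, a constant $c$ depending only on $(\varepsilon,j)$, and a constant $C_M$ depending only on $(\varepsilon,j,M)$, such that the following hold.*

*(a) $\mathrm{Sens}(w^j)\le cM^{-1/2}+C_M\tau$.*

*(b) Lemma 4 applies to $w^j$ with $\alpha=\varepsilon^{-2}+c/M+C_M\tau$ and $\gamma=C_M\tau$.*

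*(c) For every $k\le K$,*

$$
E[\delta(u^j)\delta(w^j)]\le E[\delta(u^j)\,\delta(\mathcal B_\varepsilon f^k-\psi_0)]+C\varepsilon+2^{-M}\log K+C_M\tau .
$$

**Theorem 1.** *Fix $K$. There are a sequence $r_n\to0$, a threshold $n_0$ and a sequence of tuning constants, all depending only on $K$, with the following property. For every $n\ge n_0$, every sample space, and every library and $P_0$ satisfying A1, the estimator (3) uses at most $(1+r_n)n$ observations and satisfies:*

**Precision:** *$E\hat\psi=\psi_0$, and*

$$
n\operatorname{Var}\hat\psi\le\mathcal V_n+r_n,\qquad E\hat\sigma^2\le\mathcal V_n+r_n . \tag{8}
$$

**Normal approximation:**

$$
d_{BL}\Big(\big(\sqrt n(\hat\psi-\psi_0),\hat\sigma\big),\ (\hat\sigma Z,\hat\sigma)\Big)\le r_n . \tag{9}
$$

**Nondegeneracy:** *Suppose that $f^*$ satisfies A1 and is uncorrelated under $P_0$ with $f-f^*$ for every fit $f$ in the library. Then*

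$$
E\big(\operatorname{Var}f^*(O)-\hat\sigma^2\big)_+\le r_n . \tag{10}
$$

**Proof of Theorem 1:**

Fix $\varepsilon$. We prove the assertions with $C\varepsilon$ in place of $r_n$, where $C$ denotes an absolute constant, for all $n$ above a threshold depending only on $(\varepsilon,K)$. Letting $\varepsilon$ decrease slowly with $n$ then gives the theorem. For large $n$ the construction uses at most $(1+4\varepsilon)n$ observations.

*Choice of the $M_j$.* By lemma 3 there is an $s_J\in(0,1)$ such that, for large $n$, the bound $\mathrm{Sens}(u^J)\le s_J$ makes all three errors in that lemma at most $\varepsilon$.

We now work backwards. Given $s_{j+1}$, choose $M=M_j$ so large that, in lemma 5,

$$
cM^{-1/2}\le s_{j+1}/2,\qquad 2^{-M}\log K\le\varepsilon .
$$

Next use lemma 2 to choose $s_j\in(0,s_{j+1}]$ such that, for large $n$, the bound $\mathrm{Sens}(u^j)\le s_j$ implies

$$
C_M\tau\le\min(s_{j+1}/2,\ \theta_{j+1}^2). \tag{11}
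$$

None of these choices depends on the learners or on $P_0$.

We have $\mathrm{Sens}(u^0)=0$. If $\mathrm{Sens}(u^j)\le s_j$, then lemma 5(a) gives $\mathrm{Sens}(w^j)\le s_{j+1}$. Since Sens is a seminorm, (2) and (6) give $\mathrm{Sens}(u^{j+1})\le s_{j+1}$. Thus (11) holds at every step, and $\mathrm{Sens}(u^J)\le s_J$.

*Variance of the benchmark.* Let $k^*$ attain $\mathcal V_n$. On a sample of size $N'\ge n$, the leave-one-out mean of $f^{k^*}$ is the U-statistic with kernel $T_n^{k^*}$. Its variance is at most $\mathcal V_n/N'$ (Hoeffding, 1948). On a smaller sample it is a mean of $f_0$.

At intensity $(1-\varepsilon)\lambda_j\ge(1+\varepsilon/2)n$ it follows that

$$
E\delta(f^{k^*}-\psi_0)^2\le\mathcal V_n+\Pr(|\eta|<n).
$$

By (6), at intensity $\lambda_j$ and for large $n$,

$$
E\delta(\mathcal B_\varepsilon f^{k^*}-\psi_0)^2\le\mathcal V_n+\varepsilon. \tag{12}
$$

*Descent.* Write $S=\delta(u^j)$, $\xi=\delta(w^j)$, $\rho=1-\theta_{j+1}$ and $A_j=ES^2$. By (2) and (6),

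$$
A_{j+1}=\sum_{k\ge1}\rho^{k-1}\|(1-\kappa)S_k+\kappa\xi_k\|^2 .
$$

Lemmas 4 and 5(b), together with (11), give $\sum_k\rho^{k-1}\|\xi_k\|^2\le C\varepsilon^{-2}$.

For the cross term, lemma 1(b) gives $\sum_k\|\xi_k\|^2/k\le4$. Hence, by Cauchy–Schwarz and (7),

$$
\Big|\sum_k\rho^{k-1}\langle S_k,\xi_k\rangle-E[S\xi]\Big|
\le2\theta_{j+1}\Big(\sum_kk^3\|S_k\|^2\Big)^{1/2}\le C\theta_{j+1}\theta_j^{-2}\le C\varepsilon .
$$

Lemma 5(c) and (12) give $E[S\xi]\le(A_j+\mathcal V_n)/2+C\varepsilon$. Therefore

$$
\begin{aligned}
A_{j+1}&\le(1-\kappa)^2A_j+\kappa(1-\kappa)(A_j+\mathcal V_n+C\varepsilon)+C\kappa^2\varepsilon^{-2}\\
&\le(1-\kappa)A_j+\kappa(\mathcal V_n+C\varepsilon).
\end{aligned}
$$

Since $A_0\le1$ and $(1-\kappa)^J\le\varepsilon$, we obtain $A_J\le\mathcal V_n+C\varepsilon$.

*The final estimator.* For the analysis, extend the data to an infinite sequence, so that $\eta$ is defined for every $N$ and is Poisson with intensity $\lambda_J$. Let $S=\delta(u^J)$ and $\Gamma=\langle\partial S,u^J\rangle$. The exceptional event for $N$ has probability at most $\lambda_J^{-1/2}$. Outside it,

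$$
\sqrt n(\hat\psi-\psi_0)=\sqrt{n/\lambda_J}\,(\lambda_J/N)\,S,
$$

and the coefficient of $S$ is at most one for large $n$. Given $N$, the estimator is unbiased by A1. This proves the first bound in (8).

Since $q_J=\partial S+\psi_0$, the variable $\Gamma$ is the $P_0$-covariance of $q_J$ and $h_J$. The sample $\mathcal E_J$ is independent of both functions, so by (7)

$$
E|\hat\Gamma-\Gamma|\le Cm^{-1/2}E\|q_J\|\le Cm^{-1/2}\theta_J^{-1}.
$$

By (4), $E\Gamma=A_J$. The second bound in (8) and the bound (9) now follow from lemma 3. The last part of that lemma, with $s=f^*-\psi_0$, gives (10), because $n/\lambda_J\ge1-3\varepsilon$ and $\|s\|\le1$. □

### 3.1 Remarks on the conditions and scope of Theorem 1

Assumption A1 concerns the form of the estimating function and says nothing about the quality of the fit. It holds for bounded augmented inverse probability weighted functions whenever the treatment, sampling or censoring mechanism is known. It does not cover an estimated treatment mechanism.

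The requirement $\mathrm{Sens}(u)\to0$ is much weaker than the stability condition $E\|\partial u\|^2\to0$. The latter forces the second term of (5), the covariance between folds, to vanish. Ours allows that term to remain of order one, and $\hat\Gamma$ accounts for it. We do not claim that $\hat\sigma$ approaches a constant, since a learner may depend on whether a rare observation is present.

Theorem 1 is an existence result. The constants $M_j$ are very large, the sequence $r_n$ decreases very slowly, and the definition averages over all subsamples. We make no claim about practical sample sizes or computing time.

Several ingredients have precedents. Targeting the fit at the variance of the estimator is the idea of empirical efficiency maximization (Rubin and van der Laan, 2008), which addresses the first term of (5). Bagging and entropy penalties are known to stabilize learners (Soloff et al., 2024; Bousquet and Elisseeff, 2002), and (1) resembles Q-aggregation (Dai et al., 2012). Lemma 3 follows the Malliavin–Stein approach (Peccati et al., 2010; Nourdin and Nualart, 2010) and the principle that a small Hessian implies normality (Chatterjee, 2009). What is new is that the conditions for normality can be enforced for any learner without increasing the variance.

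**Consequence for super learning.** The bound (8) is an oracle inequality, with leading constant one, for the mean squared error of the target parameter. By (9), adding an unstable candidate to the library does not put the normal approximation at risk.

## 4 Application of Theorem 1 to the additive causal effect in a randomized trial.

Let $O=(W,A,Y)$ with $A\in\{0,1\}$ and $Y\in[0,1]$. The randomization probability $g_0(W)=P_0(A=1\mid W)$ is known and lies in $[c_0,1-c_0]$ for some $c_0>0$. Let $\bar Q_0(A,W)=E_0(Y\mid A,W)$ and $\psi_0=E_0\{\bar Q_0(1,W)-\bar Q_0(0,W)\}$.

Put $H=A/g_0(W)-(1-A)/(1-g_0(W))$. For a function $\bar Q$ with values in $[0,1]$, define

$$
f_{\bar Q}(O)=H\{Y-\bar Q(A,W)\}+\bar Q(1,W)-\bar Q(0,W).
$$

The efficient influence curve is $f_{\bar Q_0}-\psi_0$. We denote its variance by $\sigma_*^2$.

A cross-validated mean of $f_{\bar Q}$ is exactly a CV-TMLE. To see this, use the loss $H^2(Y-\bar Q)^2$ and the fluctuation $\bar Q+\epsilon/H$. The cross-validated choice of $\epsilon$ is the cross-validated mean of $H(Y-\bar Q)$, and the fluctuation raises the plug-in estimate by $\epsilon$. Because $f_{\bar Q}$ is affine in $\bar Q$, the estimator (3) is a leave-one-out CV-TMLE whose initial estimator is a convex combination of refits.

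**Theorem 2.** *Fix $K$, $c_0$ and $c_1>0$. Let $T_n^1,\ldots,T_n^K$ be CV-TMLEs of this form, based on arbitrary $[0,1]$-valued regression algorithms. Let $(\hat\psi,\hat\sigma)$ be the estimator (3), computed from the functions $c_0f_{\bar Q}$ and divided by $c_0$. Then, uniformly over covariate spaces, algorithms, designs and distributions with $\sigma_*^2\ge c_1$,*

$$
\sup_z\Big|\Pr\big\{\sqrt n(\hat\psi-\psi_0)\le z\hat\sigma\big\}-\Phi(z)\Big|\to0,
\qquad
\max\{n\operatorname{Var}\hat\psi,\ E\hat\sigma^2\}\le\mathcal V_n+o(1).
$$

*In particular, for $z>0$ the interval $\hat\psi\pm z\hat\sigma/\sqrt n$ has coverage $2\Phi(z)-1+o(1)$ and expected length at most $2z\sqrt{(\mathcal V_n+o(1))/n}$.*

*If one candidate uses a fixed number of folds and is consistent for $\bar Q_0$ in $L_2(P_0)$, then $E|\hat\sigma^2-\sigma_*^2|\to0$, so the efficiency bound is attained.*

**Proof of Theorem 2:**

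We have $f_{\bar Q}=H\{Y-(1-g_0)\bar Q(1,W)-g_0\bar Q(0,W)\}$ and $E_0(H\mid W)=0$. Hence $|f_{\bar Q}|\le1/c_0$ and $P_0f_{\bar Q}=\psi_0$, which is A1 after scaling.

The difference $f_{\bar Q}-f_{\bar Q_0}$ is $H$ times a function of $W$, and $E_0(Hf_{\bar Q_0}\mid W)=0$. So (10) applies with $f^*=c_0f_{\bar Q_0}$, and $\Pr(\hat\sigma^2<c_1/2)\to0$ uniformly.

Fix $z$, and bound the indicator of $\{a-z\sigma\le0\}$ above and below by Lipschitz functions of $(a,\sigma)$ that differ only where $|a-z\sigma|\le t$. Under the distribution of $(\hat\sigma Z,\hat\sigma)$, this strip has probability at most $2t/\sqrt{c_1}+o(1)$. Apply (9) and let $t\to0$. This gives convergence at each $z$, and monotonicity makes it uniform in $z$. The variance bounds are (8), and the length bound follows by Jensen's inequality.

For the last assertion, condition on each training sample and sum over the folds. This gives $nE(T_n^k-n^{-1}\sum_if_{\bar Q_0}(O_i))^2\to0$ for the consistent candidate. Thus $\mathcal V_n\le\sigma_*^2+o(1)$, and (8) and (10) complete the proof. □

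### 4.1 Discussion of Theorem 2

The unmodified V-fold estimator does not have this property. Let $g_0=1/2$, let $Y$ be a fair coin independent of $(W,A)$, and take $V$ folds of equal size. Let $Z_v$ be the standardized sum of $2A_i-1$ over fold $v$. For validation fold $v$, use the constant fit

$$
\bar Q=\tfrac12-\tfrac12\prod_{v'\ne v}\operatorname{sign}Z_{v'} .
$$

Then $\sqrt n(T_n-\psi_0)$ converges in distribution to

$$
Z_0+\Big(\prod_{v=1}^V\operatorname{sign}Z_v\Big)V^{-1/2}\sum_{v=1}^V|Z_v|,
$$

where $Z_0,\ldots,Z_V$ are now independent standard normal. The usual variance estimator converges to 2. The limiting coverage of the usual interval therefore tends to zero as $V$ grows.

If a V-fold candidate does converge to some $\bar Q$, as Zheng and van der Laan (2010) assume, then $\mathcal V_n\le\operatorname{Var}f_{\bar Q}+o(1)$. In that case the stabilized estimator is at least as precise as their theory predicts for the candidate.

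Since Theorem 2 is uniform over algorithms, it also applies to a candidate chosen to nearly minimize the largest variance over any given class of distributions. Requiring a valid Wald interval on the whole model therefore does not raise that minimax variance, apart from $o(1/n)$ and a vanishing fraction of extra observations.

## 5 Concluding remarks.

When exactly unbiased estimating functions are available, any precision attainable by cross-validating bounded learners is attainable with a uniformly valid normal approximation. For randomized trials, this confirms the suggestion that adaptive estimation has no asymptotic price, without assuming that the learner converges.

Three questions remain open here. We do not know whether $r_n$ can be made polynomially small with a practical algorithm. We do not know whether the extra $o(n)$ observations are needed. Finally, observational studies would require a version that tolerates the bias caused by estimating the treatment mechanism.

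## 6 Appendix

We use two published facts about Poisson samples; see Last and Penrose (2011). The Mecke equation states that

$$
E\sum_{x\in\eta}h(x,\eta-x)=\lambda E\int h(o,\eta)\,dP_0(o)
$$

for integrable $h$. The Fock representation states that $E[FF']=\sum_k\langle F_k,F'_k\rangle$ for square integrable $F,F'$. Suprema over bounded functions may be taken over a countable subset that is dense in $L_2(P_0)$, so they are measurable.

**Proof of lemma 1:**

The Mecke equation gives $E[F\delta(u)]=\sqrt\lambda E\int F(\eta+o)u(o;\eta)\,dP_0(o)$. We may subtract $F(\eta)$ because $P_0u=0$. This is the first identity in (4), and the second follows from the definitions. Taking $F=\delta(u)$ and using the first identity again gives (5).

Applying the Fock representation to $\partial^pF$ gives $E\|\partial^pF\|^2=\sum_kk(k-1)\cdots(k-p+1)\|F_k\|^2$. Iterating (4) gives

$$
\partial^k_{o_1,\ldots,o_k}\delta(u)=\sum_{i=1}^k\partial^{k-1}_{o_{-i}}u(o_i)+\delta(\partial^k_{o_1,\ldots,o_k}u). \tag{13}
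$$

The last term has mean zero, which proves (b).

For (c), thinning a Poisson sample of intensity $\lambda/(1-\theta)$ gives a Poisson sample $\zeta$ of intensity $\lambda$. An added point survives with probability $1-\theta$. After accounting for the normalization of $\partial$, we get $(\mathcal B_\theta u)_k=(1-\theta)^{k/2}u_k$, and hence the first part of (6). The second part follows by Jensen's inequality from

$$
\mathcal B_\theta u(\eta)-\mathcal B_\theta u(\eta-x)=E\big[1_{x\in\zeta}\{u(\zeta)-u(\zeta-x)\}\mid\eta\big].
$$

For (d), write $u=\mathcal B_\theta u'$. Then use (b), the bound $\sum_k\|u'_k\|^2\le4$, and $\sup_{k\ge0}(k+1)^p(1-\theta)^k\le C_p\theta^{-p}$. □

**A smoothing operator used in the next three proofs.**

Let $u$ be centered and let $t\in(0,1)$. Define $u^{(t)}(\zeta)=E_{\eta'}u(\zeta+\eta')$, where $\eta'$ is an independent Poisson sample of intensity $t\lambda$. Put $\mathcal T_t u=\mathcal B_tu^{(t)}$. Thus $\mathcal T_t$ replaces a random fraction $t$ of the sample by fresh points and averages. Here all derivatives are normalized with $\lambda$.

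We have $\partial^k\mathcal T_tu=(1-t)^k\mathcal T_t\partial^ku$, and so $(\mathcal T_tu)_k=(1-t)^ku_k$. If $u$ is $\theta$-bagged, (7) gives

$$
E\|u-\mathcal T_tu\|^2+E\|\partial(u-\mathcal T_tu)\|^2+E\|\partial^2\delta(u-\mathcal T_tu)\|^2\le C_\theta t^2. \tag{14}
$$

The Fock representation of $\eta'\mapsto u(o;\zeta+\eta')$ gives, for every $o$ and $\zeta$,

$$
\|\partial u^{(t)}(o;\zeta)\|^2\le4/t,\qquad \|\partial^2u^{(t)}(o;\zeta)\|^2\le8/t^2, \tag{15}
$$

where the norms integrate over the added points. The same bounds hold for $\mathcal T_tu$.

Write $\nabla_\varphi=\int\varphi(o)\partial_o\,dP_0(o)$, and define

$$
d_t(\zeta)=\sup_{|\varphi|\le1}\|\nabla_\varphi u^{(t)}(\zeta)\|,\qquad
e_t(\zeta)=\sup_{|\varphi|\le1}\|\partial\nabla_\varphi u^{(t)}(\zeta)\| .
$$

We claim that, for $\zeta$ of intensity $(1-t)\lambda$,

$$
Ed_t(\zeta)^2+Ee_t(\zeta)^2\le C_t\,\mathrm{Sens}(u). \tag{16}
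$$

By the Mecke equation for $\eta'$,

$$
\nabla_\varphi u^{(t)}(\zeta)=\frac1{t\sqrt\lambda}E_{\eta'}\sum_{x\in\eta'}\varphi(x)\{u(\zeta+\eta')-u(\zeta+\eta'-x)\}.
$$

Hence $Ed_t\le\mathrm{Sens}(u)/t$. Also $d_t\le2t^{-1/2}$ by (15), which gives the bound for $Ed_t^2$.

Next write $u^{(t)}(\zeta)=E_{\eta''}u^{(t/2)}(\zeta+\eta'')$, with $\eta''$ of intensity $t\lambda/2$. The Fock representation in $\eta''$ gives $e_t(\zeta)^2\le(2/t)E_{\eta''}d_{t/2}(\zeta+\eta'')^2$. This proves (16).

**Proof of lemma 2:**

Since $\|\cdot\|_\square\le\|\cdot\|$, (14) shows that it suffices to prove $\mathrm{Curv}(v)\to0$ for $v=\mathcal T_tu$ with $t$ fixed. By (13),

$$
\partial^2_{o,o'}\delta(v)=\partial_ov(o')+\partial_{o'}v(o)+\delta(\partial^2_{o,o'}v).
$$

Let $\zeta$ be obtained from $\eta$ by deleting points with probability $t$. Each of the first two terms has $\square$-norm at most $E[d_t(\zeta)\mid\eta]$, whose mean tends to zero by (16).

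Let $D_x$ be the self-adjoint operator on $L_2(P_0)$ with kernel $\partial^2_{o,o'}u^{(t)}(x;\zeta)$. By (15), $\|D_x\|_{HS}\le b:=\sqrt8/t$, and $\int D_x\,dP_0(x)=0$. The third term equals

$$
(1-t)^2t^{-1/2}E[X\mid\eta],\qquad X=(t\lambda)^{-1/2}\sum_{x\in\eta\setminus\zeta}D_x .
$$

It remains to show that $E\|X\|_\square\to0$. Condition on $\zeta$ and the auxiliary samples. Then $\eta\setminus\zeta$ is Poisson with intensity $t\lambda$, and $E\|X\|_{HS}^2\le b^2$.

Put $a(o)^2=\iint D_x(o,o')^2\,dP_0(o')\,dP_0(x)$. For $R>0$, let $\chi$ be multiplication by $1\{a\le R\}$. Since $P_0(a>R)\le b^2/R^2$,

$$
E\|X-\chi X\chi\|_\square\le(2b/R)E\|X\|_{HS}\le2b^2/R .
$$

Let $\Sigma=\chi\{\int D_x^2\,dP_0(x)\}\chi$. This is a positive operator that dominates $\int(\chi D_x\chi)^2dP_0(x)$. The fourth moment of a centered Poisson sum consists of three pairings and one diagonal term. Using $|\operatorname{tr}(DD'DD')|\le\operatorname{tr}(D^2D'^2)$ for self-adjoint $D,D'$, we get

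$$
E\operatorname{tr}(\chi X\chi)^4\le3\operatorname{tr}\Sigma^2+b^4/(t\lambda).
$$

The kernel of $\Sigma$ is bounded by $R^2$, and $\langle\varphi,\Sigma\varphi\rangle\le e_t^2$ whenever $|\varphi|\le1$. Therefore

$$
\operatorname{tr}\Sigma^3=\int\langle\Sigma(o,\cdot),\Sigma\,\Sigma(o,\cdot)\rangle\,dP_0(o)\le R^4e_t^2,
\qquad
\operatorname{tr}\Sigma^2\le(\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^3)^{1/2}\le bR^2e_t .
$$

The $\square$-norm is at most the operator norm. Removing the conditioning gives

$$
E\|X\|_\square\le2b^2/R+\{3bR^2Ee_t+b^4/(t\lambda)\}^{1/4}.
$$

The second term tends to zero by (16), and $R$ is arbitrary. □

**Proof of lemma 3:**

By (7), $S$, $\Gamma$, $\|\partial S\|$ and $\|\partial^2S\|$ are bounded in $L_2$. Fix $t$, and put $v=\mathcal T_tu$ and $\Gamma'=\langle\partial S,v\rangle$. By (14), $E|\Gamma-\Gamma'|\le C_\theta t$. The product rule gives

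$$
\partial_o\Gamma'=\langle\partial_o\partial S,v(\eta+o)\rangle+\langle\partial S,\partial_ov\rangle .
$$

By (15), $\|\partial\Gamma'\|$ is bounded in $L_2$ for fixed $t$. Substituting $v(\eta+o)=v(\eta)+\lambda^{-1/2}\partial_ov$, we also get

$$
|\langle\partial\Gamma',u\rangle|\le4\|\partial^2S\|_\square+4(t\lambda)^{-1/2}\|\partial^2S\|+2\|\partial S\|\,E[d_t(\zeta)\mid\eta].
$$

The mean of the right side tends to zero, by lemma 2 and (16).

For real $a,b$, let $F=\exp\{i(aS+b\Gamma')\}$. By Taylor's formula,

$$
|\partial_oF-iF(a\partial_oS+b\partial_o\Gamma')|\le\lambda^{-1/2}(a\partial_oS+b\partial_o\Gamma')^2 .
$$

Since $u$ is bounded, (4) yields $E[SF]=iaE[\Gamma F]+o(1)$. Replacing $\Gamma'$ by $\Gamma$ in $F$ changes each side by $O(\sqrt t)$, and $t$ is arbitrary. By uniform integrability, every weak limit point $(S_\infty,\Gamma_\infty)$ of $(S,\Gamma)$ satisfies

$$
E\big[(S_\infty-ia\Gamma_\infty)\,e^{iaS_\infty+ib\Gamma_\infty}\big]=0\qquad\text{for all }a,b.
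$$

So the conditional characteristic function $\phi$ of $S_\infty$ given $\Gamma_\infty$ solves $\phi'(a)=-a\Gamma_\infty\phi(a)$. It follows that $\phi(a)=\exp(-a^2\Gamma_\infty/2)$ and that $\Gamma_\infty\ge0$. Tightness and uniform integrability give the first two assertions.

For the last assertion, apply what has been proved to the $\theta$-bagged learner $(u-s)/2$. By (4), four times its variable $\Gamma$ equals

$$
\langle\partial S-s,u-s\rangle=\Gamma-\langle\partial S,s\rangle=\Gamma-\|s\|^2-\delta(\nabla_su).
$$

It therefore suffices to show that $E\delta(y)^2\to0$ for $y=\nabla_su$. By (14) and (16), $E\|y\|^2\to0$. Since $\|y_k\|\le2\sqrt{k+1}\|u_{k+1}\|$, (7) gives

$$
E\delta(y)^2\le\sum_k(k+1)\|y_k\|^2\le(E\|y\|^2)^{1/2}\Big\{\sum_k(k+1)^2\|y_k\|^2\Big\}^{1/2}\to0 .
$$

□

**Proof of lemma 4:**

Let $t=1-\sqrt{1-\theta}\ge\theta/2$ and $v=\mathcal T_tw$. The variables $\delta(\mathcal B_\theta w)$ and $\delta(v)$ have the same Fock coordinates, so they have the same second moment.

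By the hypothesis, the Mecke equation and Jensen's inequality, $\|\partial_ov\|\le a(o)+b(o)$ for nonnegative random functions with $EP_0a^2\le\alpha$ and $EP_0b\le\gamma$. Let $\mathcal N=\{o:b(o)>1\}$, so that $EP_0(\mathcal N)\le\gamma$.

Apply (5) to $v$. The first term is at most 4. By Cauchy–Schwarz, the double integral over $\mathcal N^c\times\mathcal N^c$ is at most

$$
\int_{\mathcal N^c}\|\partial_ov\|^2dP_0(o)\le2P_0a^2+2 .
$$

By symmetry and (15), the rest of the double integral is at most

$$
2\sqrt{4/t}\int_{\mathcal N}\|\partial_ov\|\,dP_0(o)\le(8/t)\,P_0(\mathcal N)^{1/2}.
$$

Taking expectations proves the lemma. □

**Proof of lemma 5:**

Write $\lambda=\lambda_j$, $S=\delta(u^j)$ and $q=q_j=\partial S+\psi_0$. The value of $C_M$ may change from line to line. Fix $\eta$, the auxiliary samples and $\beta$. Put $\pi=\pi_\beta$, $\bar f=E_\pi f_\omega$ and $\mathrm{KL}_\beta=\mathrm{KL}(\pi\|\mu)$.

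The problem (1) is strictly convex on a finite simplex. Its first order condition is

$$
\frac{d\pi}{d\mu}(\omega)\propto\exp\{-\beta\ell(\omega)-\beta\varepsilon\langle\bar f,f_\omega\rangle_m\}. \tag{17}
$$

In particular, this density lies between $1/C_M$ and $C_M$.

Deleting $x$ from $\eta$ has two effects. It replaces $\mu$ by $\mu^x=\mu(\cdot\mid x\notin\zeta)$, and it changes the loss. We treat them in turn.

*Step 1: replacing $\mu$ by $\mu^x$.* Call a family $(b_x)_{x\in\eta}$ of scalars or vectors $O_p$ if $\sum_x\|b_x\|^p\le C_M$, for $p=1,2$. The product of two $O_2$ families is $O_1$. Functions of $O$ are measured here in the Hilbert norm $(\|\cdot\|^2+\|\cdot\|_m^2)^{1/2}$.

Let $z_x=\varepsilon^{-1}1\{x\notin\zeta\}-1$. These variables are orthogonal under $\mu$. By Bessel's inequality and the bound on $d\pi/d\mu$, the family $E_\pi[hz_x]$ is $O_2$ for any Hilbert-valued $h$ bounded by a constant.

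The distribution $\pi^x=\pi(\cdot\mid x\notin\zeta)$ has density $(1+z_x)/(1+E_\pi z_x)$ relative to $\pi$, and $1+E_\pi z_x\ge1/C_M$. Consequently

$$
E_{\pi^x}h-E_\pi h=\operatorname{Cov}_\pi(h,z_x)+O_1, \tag{18}
$$

and this family is $O_2$.

Let $\tilde\pi^x$ solve (1) with $\mu^x$ in place of $\mu$ and with the same loss. Put $\Delta_x=E_{\tilde\pi^x}f_\omega-\bar f$. By (17), $\tilde\pi^x$ is the exponential tilt of $\pi^x$ by $-\beta\varepsilon\langle\Delta_x,f_\omega\rangle_m$. This tilt lowers the mean of $\langle\Delta_x,f_\omega\rangle_m$, so

$$
\|\Delta_x\|_m^2\le\langle\Delta_x,E_{\pi^x}f_\omega-\bar f\rangle_m .
$$

Hence $\|\Delta_x\|_m$ is $O_2$. Expand the tilt to first order, with remainder at most $C_M\|\Delta_x\|_m^2$, and use (18) with $h=f_\omega$ and $h=f_\omega\otimes f_\omega$. This gives

$$
\Delta_x=\operatorname{Cov}_\pi(f_\omega,y_x)+O_1,\qquad y_x=z_x-\beta\varepsilon\langle\Delta_x,f_\omega-\bar f\rangle_m .
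$$

Let $U$ and $U_m$ denote the map $y\mapsto\operatorname{Cov}_\pi(f_\omega,y)$ from $L_2(\pi)$ into $L_2(P_0)$ and into the empirical $L_2$ space, respectively. Substituting the first equation into the second gives $y_x=z_x-\beta\varepsilon U_m^*U_my_x+O_1$. With $R=(I+\beta\varepsilon U_m^*U_m)^{-1}$, we conclude that

$$
\Delta_x=URz_x+O_1\quad\text{in }L_2(P_0). \tag{19}
$$

*Step 2: the size of the leading term.* We have $\|UR\|_{HS}\le\|U\|_{HS}\le1$. Since $s/(1+\beta\varepsilon s)^2\le1/(4\beta\varepsilon)$ for $s\ge0$,

$$
\|UR\|_{op}^2\le\frac1{4\beta\varepsilon}+\|U^*U-U_m^*U_m\|_{op}.
$$

The last norm is at most $C_M$ times the $L_2(\mu\otimes\mu)$ norm of $\langle f_\omega,f_{\omega'}\rangle-\langle f_\omega,f_{\omega'}\rangle_m$. Its mean is at most $C_Mm^{-1/2}$, because $\mu$ and the refits do not depend on $\mathcal E_j$.

Define $\Lambda:\mathbb R^{\eta}\to L_2(\pi)$ by $\Lambda c=\sum_xc_xz_x$. Let $\Pi$ be an orthogonal projection of rank $d$ on $\mathbb R^\eta$, and let $\mathsf g$ be a standard Gaussian vector. As in Hsu et al. (2012), Hoeffding's lemma gives

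$$
E_\mu e^{|\varepsilon\Pi z|^2}=E_{\mathsf g}E_\mu e^{\sqrt2\langle\Pi\mathsf g,\varepsilon z\rangle}\le E_{\mathsf g}e^{|\Pi\mathsf g|^2/4}\le e^{d/2}.
$$

The inequality $E_\pi X\le\mathrm{KL}_\beta+\log E_\mu e^X$ then yields $\operatorname{tr}(\Pi\,\varepsilon^2\Lambda^*\Lambda)\le\mathrm{KL}_\beta+d/2$. Take $\Pi$ to be the spectral projection of $\varepsilon^2\Lambda^*\Lambda$ for the eigenvalues above $1/2$. The nonzero eigenvalues of $\Lambda^*\Lambda$ and $\Lambda\Lambda^*$ agree, so

$$
\varepsilon^2\Lambda\Lambda^*\preceq\tfrac12I+\Xi\qquad\text{for some }\Xi\succeq0\text{ with }\operatorname{tr}\Xi\le\mathrm{KL}_\beta .
$$

With $\gamma_\beta=(1+\mathrm{KL}_\beta)\|UR\|_{op}^2$, it follows that

$$
\|UR\Lambda\|_{op}^2\le\varepsilon^{-2}\gamma_\beta,\qquad
\sum_x\|URz_x\|^2\le\varepsilon^{-2}(\tfrac12+\gamma_\beta). \tag{20}
$$

Let $\Psi(\beta)\in[-L,L+1/2]$ be the minimum of (1). Using $\pi_\beta$ as a candidate at $2\beta$ shows that $\mathrm{KL}_\beta/\beta\le2\{\Psi(\beta)-\Psi(2\beta)\}$. This bound telescopes over our $M$ values of $\beta$. Since also $\mathrm{KL}_\beta\le C_M$, the average $\bar\gamma$ of the $\gamma_\beta$ satisfies

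$$
E\bar\gamma\le\frac{L+1}{\varepsilon M}+C_Mm^{-1/2}. \tag{21}
$$

*Step 3: changing the loss.* Let $\ell^x$ be the loss computed from $\eta-x$. Let $p$ and $p'$ be the $\mu^x$-densities of $\tilde\pi^x$ and of the solution of (1) for $\eta-x$. Both are bounded by $C_M$. By (17), after dropping a nonpositive quadratic term,

$$
C_M^{-1}\int(p-p')^2d\mu^x\le\int(p-p')\log\frac p{p'}\,d\mu^x\le-\beta\int(p-p')(\ell-\ell^x)\,d\mu^x .
$$

The two mixtures of refits therefore differ in norm by at most $C_M\|\ell-\ell^x\|_{L_2(\mu^x)}$.

Truncation is a contraction and $\partial_oq=\partial_o\partial S$. By the Mecke equation,

$$
E\,\lambda^{-1/2}\sum_x\|\ell-\ell^x\|_{L_2(\mu^x)}\le E\int\big\|\langle\partial_o\partial S,f_\omega\rangle_m\big\|_{L_2(\mu)}dP_0(o).
$$

The sample $\mathcal E_j$ is independent of $\partial^2S$ and of the refits. So replacing $\langle\cdot,\cdot\rangle_m$ by $\langle\cdot,\cdot\rangle$ costs at most $m^{-1/2}E\|\partial^2S\|$.

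For $X(o,\omega)=\langle\partial_o\partial S,f_\omega\rangle$, we have $|X|\le\|\partial_o\partial S\|$ and $\int|X|\,dP_0(o)\le\|\partial^2S\|_\square$. By Cauchy–Schwarz,

$$
E\int\|X\|_{L_2(\mu)}dP_0\le\{E\|\partial^2S\|\cdot\mathrm{Curv}(u^j)\}^{1/2}.
$$

Combining this with (7) and (19), we obtain

$$
v_j(\eta-x)-v_j(\eta)=\frac1M\sum_\beta URz_x+\mathsf r_x,\qquad E\,\lambda^{-1/2}\sum_x\|\mathsf r_x\|\le C_M\tau, \tag{22}
$$

where $U$ and $R$ depend on $\beta$.

Weights with $|c_x|\le1$ have Euclidean norm at most $|\eta|^{1/2}$, and $E|\eta|=\lambda$. Thus (20), (21) and (22) give (a). They also give (b), with $a_x=M^{-1}\sum_\beta\|URz_x\|$ and $b_x=\|\mathsf r_x\|$.

*Step 4: the descent inequality.* Let $\mu_k$ be $\mu$ conditioned on the index $k$. Its relative entropy with respect to $\mu$ is $\log K$, and $E_{\mu_k}f_\omega=\mathcal B_\varepsilon f^k$. Comparing $\pi_\beta$ with $\mu_k$ in (1) gives

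$$
E_{\pi_\beta}\ell\le E_{\mu_k}\ell+\varepsilon/2+2^{-M}\log K .
$$

For every $\omega$, the truncation error satisfies $|\ell(\omega)-\langle q,f_\omega\rangle_m|\le\|q\|_m^2/L$. By (7), its mean is at most $C\theta_j^{-2}\theta_j^3\le C\varepsilon$.

Replacing $\langle q,f_\omega\rangle_m$ by $\langle q,f_\omega\rangle$ costs at most $m^{-1/2}E\|q\|$ in mean under $\mu$ or $\mu_k$. By (17), it costs at most $C_M$ times as much under $\pi_\beta$. Averaging over $\beta$ gives

$$
E\langle q,v_j-\mathcal B_\varepsilon f^k\rangle\le C\varepsilon+2^{-M}\log K+C_M\tau .
$$

By A1, the function $v_j-\mathcal B_\varepsilon f^k$ has $P_0$-mean zero, so $q$ may be replaced by $\partial S$. Now (4) gives (c). □
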